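# A CRITICAL STEP SIZE FOR THE CONSISTENCY OF MULTIVARIATE $L_2$BOOSTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariate $L_2$Boosting fits a linear model with many responses by greedy descent on a squared error loss weighted with an inverse covariance matrix. Its consistency theory measures the error in the same weighted norm. We ask whether it is also consistent for the ordinary prediction error, summed over the responses. The answer depends on the step size $\nu$ and changes at a universal constant $\nu^*$, which we characterize exactly and show to lie between $0.49$ and $0.55$. For $\nu<\nu^*$ the method is consistent in $\ell_1$-sparse models of almost exponentially growing dimension, with no bound on the largest eigenvalue of the covariance matrix. For every $\nu>\nu^*$ there are Gaussian models, satisfying the same assumptions, in which boosting with the true error covariance is inconsistent under every stopping rule. In these models the prediction error diverges polynomially along stopping iterations for which the weighted error tends to zero.

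**Key words and phrases:** Correlated errors, inconsistency, $L_2$Boosting, matching pursuit, multivariate regression, shrinkage.

## 1. Introduction

$L_2$Boosting builds a regression function by repeatedly fitting a simple base procedure to the current residuals (Friedman (2001), Bühlmann and Yu (2003)). With componentwise linear least squares it is the matching pursuit of Mallat and Zhang (1993), and Bühlmann (2006) proved its consistency in high-dimensional linear models. Each fit is multiplied by a step size $\nu\in(0,1]$. Small values such as $\nu=0.1$ are usually recommended, but univariate consistency does not depend on this choice.

Lutz and Bühlmann (2006) extended the method to many responses. To exploit correlated errors, they weight the loss with the inverse of an implementing covariance matrix $\Gamma$, ideally the error covariance $\Sigma$. Their consistency theorem is stated in the $\Gamma^{-1}$-norm, whereas their experiments use unweighted prediction error. The two are not comparable when $\Gamma$ has large eigenvalues, as happens when an unobserved variable acts on many responses. Does boosting then still predict the responses consistently?

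We show that the step size decides this question. Below a constant $\nu^*$ close to $1/2$ the answer is yes (Theorem 1). Above it the answer is no, even with Gaussian errors, a single predictor, $\Gamma=\Sigma$ and an oracle choice of the stopping iteration (Theorem 2). To our knowledge, no such threshold for the consistency of componentwise boosting has been found before.

The closest earlier work concerns the approximation rate $m^{-\alpha}$ of matching pursuit after $m$ steps. DeVore and Temlyakov (1996) obtained $\alpha=1/6$ by tracking the accumulated length of the steps. Konyagin and Temlyakov (1999) and Sil'nichenko (2004) improved this by comparing residuals at two different iterations, and Nelson and Temlyakov (2013) obtained larger exponents with shrinkage. Our upper bound builds on these ideas. Slowly converging examples are due to Livshitz and Temlyakov (2003), Livshitz (2009a) and Klusowski and Siegel (2023), from whom we take the idea of building a dictionary around a self-similar sequence of residuals. Klusowski and Siegel prove that $\alpha=0.182\ldots$ is sharp for $\nu=1$. They report that their method extends to a range of $\nu$ below one but breaks down for small $\nu$. For Gram matrices with bounded absolute row sums, which is the condition imposed on $\Gamma^{-1}$, Livshitz (2009b) states that the exponent can be smaller than $1/2$.

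In all these examples the residual tends to zero in the norm that the algorithm uses. Our question concerns a second norm, in which the error can diverge. On the statistical side, Champion, Cierco-Ayrolles, Gadat and Vignes (2014) prove consistency and support recovery for other multi-task versions of $L_2$Boosting, and Vogt (2018) shows that $L_2$Boosting can fail to recover a sparse vector under the restricted nullspace property.

## 2. $L_2$Boosting for Multivariate Linear Regression

We observe $n$ independent copies of $(\mathbf x,\mathbf y)\in\mathbb R^p\times\mathbb R^q$, where
$$\mathbf y=\mathbf B^T\mathbf x+\mathbf e,\qquad E[\mathbf e]=0,\quad \mathrm{Cov}(\mathbf e)=\Sigma, \tag{2.1}$$
and $\mathbf e$ is independent of $\mathbf x$. The data matrices satisfy $\mathbf Y=\mathbf X\mathbf B+\mathbf E$, and $\mathbf X_j$ is the $j$th column of $\mathbf X$. The model may change with $n$.

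### 2.1. The boosting algorithm

Fix a nonrandom positive definite matrix $\Gamma$ and write $\Omega=\Gamma^{-1}$. The algorithm of Lutz and Bühlmann (2006) is as follows.

*Step 1.* Set $\hat{\mathbf B}^{(0)}=0$ and $m=1$.

*Step 2.* Compute $\mathbf A=\mathbf X^T(\mathbf Y-\mathbf X\hat{\mathbf B}^{(m-1)})\Omega$, and choose $(j,k)$ to maximize $A_{jk}^2/(\mathbf X_j^T\mathbf X_j\,\Omega_{kk})$. Obtain $\hat{\mathbf B}^{(m)}$ by adding $\nu A_{jk}/(\mathbf X_j^T\mathbf X_j\,\Omega_{kk})$ to entry $(j,k)$.

*Step 3.* Increase $m$ by one and repeat Step 2.

Our results hold however ties are broken.

### 2.2. Two measures of prediction error

For a new observation $\mathbf x$, let $\Delta_m=(\hat{\mathbf B}^{(m)}-\mathbf B)^T\mathbf x$ and
$$\mathrm{PE}_\Gamma(m)=E_{\mathbf x}[\Delta_m^T\Omega\Delta_m],\qquad \mathrm{PE}(m)=E_{\mathbf x}[\Delta_m^T\Delta_m].$$
We sum over the responses rather than average. Under the sparsity assumption below, even the zero estimator has bounded $\mathrm{PE}$, so the average would trivially vanish as $q\to\infty$.

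Suppose that $E[x_j^2]=1$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$-norm. Every $v\in\mathbb R^q$ satisfies $v_k^2\le\Gamma_{kk}\,v^T\Omega v$. Bounding a sum of squares by the largest term times the sum of the terms gives
$$\mathrm{PE}(m)\le \max_k\Gamma_{kk}^{1/2}\;\|\hat{\mathbf B}^{(m)}-\mathbf B\|_1\;\mathrm{PE}_\Gamma(m)^{1/2}. \tag{2.2}$$
Boosting does not constrain the $\ell_1$-norm, so the last two factors in (2.2) compete.

## 3. The Critical Step Size

Let $\mathcal P$ be the class of even, compactly supported, Lipschitz, positive definite functions $\phi:\mathbb R\to\mathbb R$ such that
$$|\phi'(t)+\phi(t)|\le e^{-2t}\quad\text{for almost all }t\in\mathbb R. \tag{3.1}$$
Define
$$\nu^*=2-2\sup_{\phi\in\mathcal P}\phi(0). \tag{3.2}$$
In the proofs, $\phi$ is the autocovariance of the rescaled residuals, with time measured by the logarithm of the accumulated step length. Condition (3.1) expresses that no direction used at another time is better than the one currently selected.

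**Proposition 1.** *We have* $0.4904<4-8\cdot3^{-3/4}\le\nu^*<0.55$.

The lower bound is the step size at which Sil'nichenko's exponent, in the form given by Klusowski and Siegel (2023), equals $1/4$.

## 4. Consistency for Small Step Sizes

We use the following assumptions, with all bounds uniform in $n$.

(A1) $\log(pq)=O(n^{1-\xi})$ for some $0<\xi<1$.

(A2) $\|\mathbf B\|_1$ is bounded.

(A3) The absolute row sums of $\Omega$ are bounded, and its diagonal entries are bounded away from zero.

(A4) The predictors are bounded, and $E[x_j^2]=1$.

(A5) The error components have bounded sub-Gaussian norms.

(A6) The diagonal entries of $\Gamma$ are bounded.

Assumptions (A1)–(A4) are those of Lutz and Bühlmann (2006). We use (A5) in place of their moment condition for a union bound over the responses. When $\Gamma=\Sigma$, (A6) follows from (A5). The largest eigenvalue of $\Gamma$ is not required to be bounded.

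**Theorem 1.** *Assume* (A1)–(A5), *and let $m_n\to\infty$ with $m_n=O(n^{\xi/4})$.*

(i) *For every $0<\nu\le1$, $\ \mathrm{PE}_\Gamma(m_n)=O_P(m_n^{-1/5})$.*

(ii) *If also* (A6) *holds and $0<\nu<\nu^*$, then*
$$\mathrm{PE}(m_n)=O_P\big(m_n^{-(\nu^*-\nu)/8}\big).$$

Part (i) is a quantitative form of the known weighted consistency, included for comparison. All proofs are in Section 7.

## 5. Inconsistency for Large Step Sizes

The constant $\nu^*$ in Theorem 1 cannot be increased.

**Theorem 2.** *Let $\nu^*<\nu\le1$. There are constants $a,c>0$ and a sequence of models* (2.1), *with $p=1$ and Gaussian errors, such that* (A1)–(A6) *hold for $\Gamma=\Sigma$ and*
$$P\Big[\mathrm{PE}(m)\ge c\,\min(m+1,n)^{a}\ \text{ for all }m\ge0\Big]\to1 .$$

Since the bound holds for all $m$ simultaneously, no stopping rule is consistent. Along the sequences $m_n$ of Theorem 1, $\mathrm{PE}_\Gamma$ tends to zero while $\mathrm{PE}$ tends to infinity.

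**Remark 1.** These models are not hard to estimate. By Theorem 1(i), boosting with the same $\nu$ and $\Gamma=I$ is consistent for $\mathrm{PE}$, and so is boosting with $\Gamma^{-1}=\Sigma^{-1}+I$. The failure comes from combining the true covariance matrix with a large step size.

**Remark 2.** The matrix $\Sigma$ in the proof has eigenvalues bounded away from zero, and all but $O(\log n)$ of them are bounded above. The errors thus follow an approximate factor model. The large prediction error falls on responses that load on a factor and contain no signal. A common shift of their fitted values is almost invisible in the $\Sigma^{-1}$-norm.

## 6. Conclusions

When the loss of multivariate $L_2$Boosting is weighted by an inverse covariance matrix, shrinkage determines whether consistent prediction is guaranteed. Under (A1)–(A6), every $\nu\le0.49$ gives this guarantee, including the customary $\nu=0.1$, and no $\nu\in[0.55,1]$ does.

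We have not settled the boundary case $\nu=\nu^*$, nor evaluated (3.2) beyond Proposition 1. Theorem 2 is a worst-case asymptotic statement whose construction has very large constants. It does not show that the effect is visible at moderate sample sizes.

## 7. Proofs

Positive constants $c$ and $C$ may change from line to line.

### 7.1. Proof of Proposition 1

For $\phi\in\mathcal P$ we have $|(e^t\phi)'|\le e^{-t}$. Integration over $[t,\infty)$ gives $|\phi(t)|\le e^{-2t}$. Integration over $[-t,0]$ and evenness then give $\phi(0)\le e^{-3t}+e^t-1$ for $t>0$. Taking $e^{4t}=3$ proves the lower bound for $\nu^*$.

For the upper bound, put
$$z=(0.43-|t|)_+,\quad A=5(\cosh 2z-1),\quad D=5(\tfrac12\sinh2z-z),\quad \phi_0=e^{-2|t|}-D.$$
At $t=0$ we have $A=1.965\ldots<2$. As distributions,
$$4\phi_0-\phi_0''=20z+(4-2A|_{t=0})\delta_0 .$$
The right side has a nonnegative Fourier transform, so $\phi_0$ is positive definite. For $t>0$,
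$$\phi_0+\phi_0'=-e^{-2t}+A-D,\qquad \phi_0-\phi_0'=3e^{-2t}-A-D,$$
and $0\le D\le A\le2(z/0.43)^2\le2e^{-2t}$. Hence (3.1) holds for $\phi_0$ provided that
$$F(t)=e^{2t}-3e^{-2t}+A+D\ge0\qquad(t\ge0).$$
This is clear for $t\ge0.43$. On $[0,0.43]$ we have $F''\ge12$, $F(0.13)>0.002$ and $|F'(0.13)|<0.1$. Thus $F>0.002-0.01/24>0$ there.

The functions $\phi_0(t)(1-|t|/K)_+/(1+1/K)$ belong to $\mathcal P$ for all $K>0$. Since $\sinh0.86-0.86=0.1099993\ldots$, we have $\phi_0(0)>0.725$. Letting $K\to\infty$ gives $\nu^*<0.55$. ∎

### 7.2. Proof of Theorem 1

#### A population version

A *dictionary* $\mathcal D$ is a set of unit vectors in a real Hilbert space. We call $\langle r,g\rangle$ the *score* of $g$ at $r$, and write $\|r\|_*=\sup_{g\in\mathcal D}|\langle r,g\rangle|$. An *$\epsilon$-run* is a sequence $r_i=r_{i-1}-c_ig_i$, with $g_i\in\pm\mathcal D$ and $c_i>0$, such that
$$(1-\epsilon)c_i\le\nu\langle r_{i-1},g_i\rangle\le\nu\|r_{i-1}\|_*\le(1+\epsilon)c_i. \tag{7.1}$$
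A *run* is a $0$-run, that is, matching pursuit with step size $\nu$.

**Lemma 1.** *Let $r(u)$ be a Lipschitz path with compact support in $(0,\infty)$, whose derivative lies almost everywhere in the convex hull of $\pm\mathcal D$. For $\gamma\ge2$,*
$$\int\|r(u)\|^2u^{\gamma-1}du\le\Big(1-\frac{\nu^*}2\Big)\int\|r(u)\|_*\,u^\gamma du .$$

**Proof.** Let $I$ be the integral on the right, and put
$$\chi(t)=e^{-\gamma t/2}\int\langle r(u),r(ue^{-t})\rangle u^{\gamma-1}du .$$
This is the autocorrelation of $t\mapsto e^{\gamma t/2}r(e^t)$. It is therefore even, positive definite, Lipschitz and compactly supported. Differentiation gives $|(e^{\gamma t/2}\chi)'|\le Ie^{-t}$. Hence both $|\chi'+\gamma\chi/2|$ and $|\chi|$ are at most $Ie^{-(1+\gamma/2)t}$.

We may assume $I>0$. Let $\kappa=4/(2+\gamma)$ and $\phi(t)=\chi(\kappa t)/I$. Since $\kappa\gamma/2\ge1$,
$$|\phi'+\phi|\le(\kappa+\kappa\gamma/2-1)e^{-2t}=e^{-2t}.$$
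So $\phi\in\mathcal P$, and (3.2) gives the claim. ∎

**Lemma 2.** *Suppose that $\gamma=1/2$, or that $2\le\gamma<2(2-\nu)/(2-\nu^*)$. There are $\epsilon,C>0$, depending only on $\nu$ and $\gamma$, with the following property. If $\mathcal D$ is finite and $r_0$ lies in the convex hull of $\pm\mathcal D$, then every $\epsilon$-run satisfies*
$$\|r_m\|^2\le CL_m^{-\gamma},\qquad \|r_m\|^2\le Cm^{-\gamma/(\gamma+2)},\qquad\text{where } L_m=1+\sum_{i\le m}c_i .$$

**Proof.** Take $\epsilon\le1/5$. By (7.1),
$$\frac{3c_i^2}{\nu}\ge\|r_{i-1}\|^2-\|r_i\|^2\ge\frac{2-2\epsilon-\nu}{\nu}\,c_i^2\ge\frac{c_i\|r_{i-1}\|_*}2 . \tag{7.2}$$
Also $\|r_i\|^2\le L_i\|r_i\|_*$. Thus $\|r_i\|^2\le\|r_{i-1}\|^2(1-c_i/(2L_{i-1}))$, so $\|r_i\|^2L_i^{1/2}$ is nonincreasing. This is the argument of DeVore and Temlyakov (1996), and it gives the first bound for $\gamma=1/2$.

Now let $\gamma\ge2$. Then $\nu<\nu^*$, and we may assume $\nu\le1-\epsilon$. Continue the sequence after step $m$ with exact steps. As $\mathcal D$ is finite, the residuals tend to zero geometrically, and $\sum c_i<\infty$. If a residual vanishes, set all later $c_i$ equal to zero.

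Fix a large $K$ and put $u_i=K+L_i$. Let $r(u)$ interpolate linearly between $r(K)=0$ and the values $r(u_i)=r_i$, and let it vanish elsewhere. This path satisfies the assumptions of Lemma 1. Put $V=\nu^{-1}\sum c_i^2u_i^\gamma<\infty$. By convexity of $\|\cdot\|_*$, (7.1) and $2c_ic_{i+1}\le c_i^2+c_{i+1}^2$,
$$\int\|r\|_*u^\gamma du\le(K+1)^\gamma+\frac{1+\epsilon}{2\nu}\sum_ic_i(c_i+c_{i+1})u_i^\gamma\le(K+1)^\gamma+(1+\epsilon)V.$$
The function $\|r(u)\|$ is nonincreasing for $u\ge K+1$, and $c_i\le2$. Integration by parts and (7.2) give
$$\gamma\int\|r\|^2u^{\gamma-1}du\ge-(K+1)^\gamma+(2-2\epsilon-\nu)(1+2/K)^{-\gamma}V.$$
Since $\gamma(1-\nu^*/2)<2-\nu$, Lemma 1 yields $V\le C$ when $\epsilon$ is small and $K$ is large. Summing (7.2) over $i>m$ gives $\|r_m\|^2L_m^\gamma\le3V$, which is the first bound.

In both cases, (7.2) and the first bound imply
$$\|r_{i-1}\|^2-\|r_i\|^2\ge c\|r_{i-1}\|^4/L_{i-1}^2\ge c\|r_{i-1}\|^{4+4/\gamma}.$$
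So $\|r_i\|^{-2-4/\gamma}$ increases by at least a constant at each step. This proves the second bound. ∎

#### A sample version

Give $\mathbb R^{n\times q}$ the inner product $n^{-1}\mathrm{tr}(\mathbf F\Omega\mathbf G^T)$. Let $\mathcal D$ consist of the normalized matrices having some $\mathbf X_j$ in one column and zeros elsewhere. Put $r_m=\mathbf X(\mathbf B-\hat{\mathbf B}^{(m)})$. Then $r_m+\mathbf E$ is a run, and we denote its steps by $c_ig_i$.

By (A3) and (A5), the components of $\Omega\mathbf e$ have bounded sub-Gaussian norms. Hoeffding's inequality and a union bound give
$$\zeta:=\|\mathbf E\|_*+\max_{j,l}|n^{-1}\mathbf X_j^T\mathbf X_l-E[x_jx_l]|=O_P(n^{-\xi/2})=O_P(m^{-2}),$$
where $m=m_n$. We work on the event $\zeta\le1/2$. After dividing the responses by a constant, $r_0$ lies in the convex hull of $\pm\mathcal D$. Moreover $\|\hat{\mathbf B}^{(m)}-\mathbf B\|_1\le CL_m$.

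Since $\langle r_{i-1},g_i\rangle\ge c_i-\zeta$,
$$\|r_i\|^2\le\|r_{i-1}\|^2-c_i^2/2+2\zeta^2. \tag{7.3}$$
Hence $\sum_{i\le m}c_i^2=O_P(1)$ and $L_m=O_P(m^{1/2})$. Replacing population moments by sample moments changes either prediction error by at most $C\zeta L_m^2=O_P(m^{-1})$. Using the sample form of (2.2) and (A6) for the second inequality, we get
$$\mathrm{PE}_\Gamma(m)\le\|r_m\|^2+O_P(m^{-1}),\qquad \mathrm{PE}(m)\le CL_m\|r_m\|+O_P(m^{-1}).$$

Take $\epsilon$ from Lemma 2. Suppose first that $c_i\le\nu\zeta/\epsilon$ for some $i\le m$. Then $\|r_{i-1}\|^2\le(1+1/\epsilon)\zeta L_m$. By (7.3), $\|r_m\|^2=O_P(m^{-3/2})$ and $L_m\|r_m\|=O_P(m^{-1/4})$, which suffices for both parts.

Otherwise $r_0,\ldots,r_m$ is an $\epsilon$-run. Lemma 2 with $\gamma=1/2$ gives (i). For (ii), it gives
$$L_m\|r_m\|\le C\|r_m\|^{1-2/\gamma}\le Cm^{-(\gamma-2)/(2\gamma+4)} .$$
As $\gamma$ increases to $2(2-\nu)/(2-\nu^*)$, the exponent $(\gamma-2)/(2\gamma+4)$ tends to $(\nu^*-\nu)/(8-2\nu-2\nu^*)$. This exceeds $(\nu^*-\nu)/8$. ∎

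### 7.3. Proof of Theorem 2

We first construct a well-conditioned dictionary on which the scores become small while the residual is still comparatively large. We then add a factor that converts this residual into a large coefficient error. Rescaled copies of the resulting system cover all stopping iterations.

#### A population version

**Lemma 3.** *Let $\nu^*<\nu\le1$. There are constants $c,C,\mu_0>0$, $0<\eta<1/4$, $\Lambda>1$ and $R\in(\Lambda^{4/3},\Lambda^2)$, a dictionary $\bigcup_{s\ge0}\mathcal D_s$ with $|\mathcal D_s|\le CR^s$, and vectors $f_1,f_2,\ldots$ with $f_1\in\mathrm{span}\,\mathcal D_0$, such that the following hold.*

(a) *The Gram matrix is at least $cI$ and has absolute row sums at most $C$.*

(b) *Every run from $f_1$ passes through $f_2,f_3,\ldots$, with $\|r\|_*$ nonincreasing. From $f_s$ until it reaches $f_{s+1}$, it selects only from $\mathcal D_{s-1}\cup\mathcal D_s$. During this time every absolute score either equals $\|r\|_*$ or is smaller by at least $c(\Lambda R)^{-s}$.*

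(c) *We have $\|f_{s+1}\|_*=\mu_s:=\mu_0\Lambda^{-s}$. Some average $\psi_s$ of elements of $\mathcal D_{s+1}$ satisfies $\langle f_{s+1},\psi_s\rangle=\mu_s$ and $\|\psi_s\|^2\le R^{-s}$. For $g\in\mathcal D_0\cup\cdots\cup\mathcal D_s$,*
$$|\langle f_{s+1},g\rangle|\le(1-2\eta)\mu_s,\qquad|\langle\psi_s,g\rangle|\le R^{-s}.$$

The proof is in Section 7.4.

#### Adding a factor

Let $s$ be large, $Q=\lfloor(\eta R^s/12)^{1/2}\rfloor$ and $\psi=(1-\eta)\psi_s$. Take orthonormal vectors $v_0,\ldots,v_Q$ orthogonal to everything above, and let $\bar v$ be the average of $v_1,\ldots,v_Q$. Define
$$\tilde g_k=\psi+\sigma(v_k-\bar v)+v_0/Q,\qquad k=1,\ldots,Q,$$
where $\sigma>0$ makes these unit vectors. Note that $\sigma\to1$ as $s\to\infty$. Let $\mathcal E_s$ consist of $\mathcal D_0\cup\cdots\cup\mathcal D_s$ and the $\tilde g_k$, and let $\Omega_s$ be its Gram matrix. Define $\tau>1$ by $\tau^4=R^{3/2}/\Lambda^2$.

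**Lemma 4.** *For all large $s$, the following hold with constants independent of $s$.*

(a) *The matrix $\Omega_s$ is invertible. Its absolute row sums and the diagonal entries of $\Omega_s^{-1}$ are at most $C$. At most one eigenvalue of $\Omega_s^{-1}$ exceeds $C$.*

(b) *Let $(1-3\eta/2)\mu_s\le\theta\le(1-5\eta/4)\mu_s$. Consider a finite run in $\mathcal E_s$ from $f_1+e$, where $\|e\|\le c(\Lambda R)^{-s}$. Suppose that all selected absolute scores are at least $\theta$, and that all final absolute scores are at most $\theta$. Then the fitted coefficients $b_k$ of the $\tilde g_k$ satisfy $\sum_kb_k^2\ge c\tau^{4s}$.*

**Proof.** The row sums are bounded by Lemma 3(a),(c), since $\langle\tilde g_k,\tilde g_l\rangle=O(1/Q)$ for $k\ne l$. A linear combination of $\mathcal E_s$ has the form
$$F=F_0+Q\bar b\,\psi+\sigma\sum_k(b_k-\bar b)v_k+\bar b\,v_0,$$
where $F_0$ is a combination of the original elements and $\bar b$ is the average of the $b_k$. As $Q\|\psi\|\le1$, the quantities $|\bar b|$, $(\sum_k(b_k-\bar b)^2)^{1/2}$ and $\|F_0\|$ are all at most $C\|F\|$. By Lemma 3(a), each coefficient of $F$ is at most $C\|F\|$ in modulus. When $\bar b=0$, so is the Euclidean norm of the whole coefficient vector. This proves (a).

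For (b), each map $r\mapsto r-\nu\langle r,g\rangle g$ is a linear contraction, so the perturbation does not grow along a given sequence of selections. In an unperturbed run the $\tilde g_k$ have absolute score at most $(1-\eta)\|r\|_*$ before $f_{s+1}$ is reached. By the gap in Lemma 3(b), if $c$ is small, the perturbed run makes the selections of some unperturbed run until it reaches $f_{s+1}+e'$, where $\|e'\|\le\|e\|\le\eta\mu_s/8$. It cannot end earlier, since its largest absolute score exceeds $\theta$ up to that point.

As long as only the $\tilde g_k$ are selected afterwards, the residual is $f_{s+1}+e'-F$, with $F$ as above and $F_0=0$. Its norm does not increase, so
$$\|F\|^2\le2Q\mu_s|\bar b|+2\|e\|\|F\|.$$
Hence $|\bar b|\le\|F\|\le3Q\mu_s$. The absolute scores of the original elements are then at most
$$(1-2\eta+\eta/8+3Q^2R^{-s})\mu_s<\theta .$$
By induction, none of them is selected again.

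Finally, the average score of the $\tilde g_k$ at the end is at most $\theta$. This gives
$$(1-\eta)\mu_s-\eta\mu_s/8-\bar b\,(Q\|\psi\|^2+1/Q)\le(1-5\eta/4)\mu_s .$$
Since $Q\|\psi\|^2\le1/Q$, we obtain $\bar b\ge\eta Q\mu_s/16$. Therefore $\sum b_k^2\ge Q\bar b^2\ge cQ^3\mu_s^2\ge c\tau^{4s}$. ∎

#### A sample version

Let $s_0$ be large enough for Lemma 4, and put
$$\theta_s=(1-5\eta/4)\mu_s\tau^{-s},\qquad \varrho=\frac{1-3\eta/2}{1-5\eta/4},\qquad t_n=n^{-1/10}.$$
Choose $j_0$ with $\varrho^{j_0}\le1/(\tau\Lambda)$. Let $s_n\ge s_0$ be minimal with $\theta_{s_n+1}\le t_n/2$.

The single predictor takes the values $\pm1$ with equal probability. The errors are Gaussian, and $\Omega=\Sigma^{-1}$ is block diagonal with the following groups of responses.

1. For each $s_0\le s\le s_n$ and $0\le j\le j_0$, there are two groups with matrix $\Omega_s$. The true coefficients of each are the coordinates of $\tau^{-s}\varrho^jf_1$ in $\mathcal E_s$. They vanish on the $\tilde g_k$.
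2. There is one single response with error variance one and coefficient $\theta_{s_0}/2$.
3. There are $\lceil\exp(n^{4/5})\rceil$ single responses with error variance one and coefficient zero.

Assumption (A2) holds because $\sum_s\tau^{-s}<\infty$. The other assumptions hold by Lemma 4(a), with $\xi=1/5$.

Put $\mathbf z=n^{-1}\mathbf Y^T\mathbf X$, which has distribution $N(\mathbf B^T,\Sigma/n)$. Boosting is a run from $\mathbf z$ for the coordinate vectors in the inner product given by $\Omega$. Also, $\mathrm{PE}(m)$ is the squared Euclidean error of the coefficients. The steps taken within any one group form a run for that group.

We have $(\tau\Lambda)^{s_n}=O(n^{1/10})$ and $R^{s_n}=O(n^{1/5})$. The noise in the groups of types 1 and 2 therefore has total $\Omega$-norm $O_P(n^{-2/5})$. After rescaling, Lemma 4(b) tolerates noise of norm $c(\tau\Lambda R)^{-s_n}\ge cn^{-3/10}$. Using Gaussian tail bounds for type 3, we see that the following hold with probability tending to one:

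- The noise condition of Lemma 4(b) holds for all groups of type 1.
- The response of type 2 has $|z_k|<\theta_{s_0}$.
- All responses of type 3 have $|z_k|\le2t_n$, and more than $n$ of them have $|z_k|>t_n$.

Work on this event and fix $m$. Let $\theta$ be the smallest value of $\|r\|_*$ at iterations $0,\ldots,m$. All absolute scores selected so far are at least $\theta$. At iteration $m$, at most one group has an absolute score above $\theta$. Indeed, none has when the minimum is attained. A step changes only one group, and a group that alone exceeds $\theta$ receives the next step.

There are three cases. If $\theta>\theta_{s_0}$, the response of type 2 has not been selected, so $\mathrm{PE}(m)\ge\theta_{s_0}^2/4$.

If $t_n/2\le\theta\le\theta_{s_0}$, then $\theta\in[\varrho^{j+1}\theta_s,\varrho^j\theta_s]$ for one of the pairs $(s,j)$. The rescaled Lemma 4(b) applies to at least one of its two groups, so $\mathrm{PE}(m)\ge c\tau^{2s}$.

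If $\theta<t_n/2$, at least $n$ responses of type 3 have fitted coefficients exceeding $t_n/2$ in modulus, so $\mathrm{PE}(m)\ge nt_n^2/4$.

In every case,
$$\mathrm{PE}(m)\ge c\max(\theta,t_n)^{-a'},\qquad a'=\frac{2\log\tau}{\log(\tau\Lambda)}\in(0,2).$$
If $\theta>2t_n$, no response of type 3 has been selected. Each step has then reduced the squared norm of the other groups' residual by at least $\nu\theta^2$. That squared norm was bounded initially and is still at least $\theta^2$. Thus $\theta\le\max(C(m+1)^{-1/2},2t_n)$ always, and the theorem follows with $a=a'/10$. ∎

### 7.4. Proof of Lemma 3

The dictionary is arranged in rectangular blocks, and consecutive blocks form stages. The algorithm selects the rows one after another, while its residual follows a slowly decaying curve. The last block of each stage also makes it return to the columns of the preceding stage and cancel their coefficient errors. This cancellation is what allows the Gram matrix to be well conditioned.

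#### A curve

Since $\nu>\nu^*$, some $\phi\in\mathcal P$ has $2\phi(0)>2-\nu$. Convolve it with a smooth positive definite probability density supported close to zero. Then take a rational $\gamma\in(1,2)$ close to $2$, and multiply the function by a suitable constant below one. We obtain a smooth, compactly supported, positive definite $\phi$ and an $\eta>0$ with
$$\gamma\phi(0)=2-\nu,\qquad|\phi'(t)+\gamma\phi(t)/2|\le(1-4\eta)e^{-(1+\gamma/2)t}.$$
At $t=0$ this gives $1-\nu/2\le1-4\eta$.

Put $\beta=1+\gamma$. By positive definiteness, there is a smooth curve $\rho$ in a Hilbert space with
$$\langle\rho(u),\rho(v)\rangle=(uv)^{-\gamma/2}\phi(\log(u/v)),\qquad u,v>0.$$
Differentiation gives
$$|\langle\rho(u),\rho'(v)\rangle|\le(1-4\eta)u^{-\beta},\qquad|\langle\rho'(u),\rho'(v)\rangle|\le Cu^{-\beta-1}. \tag{7.4}$$
All these inner products vanish when $|\log(u/v)|$ exceeds a constant.

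#### Rows and columns

Let $T$ be large, with $J=T^{1/2}$ and $\Lambda=T^\beta$ integers. Until $T$ is fixed below, the symbols $O$, $o$ and $\sim$ refer to $T\to\infty$, uniformly in all indices, and $C$ does not depend on $T$. Put $R=T\Lambda$, so that $\Lambda^{4/3}<R<\Lambda^2$. Put $S=\Lambda^4$ and $\delta=(\log T)/J$. For $1\le j\le J$, define
$$k_j=\lceil\Lambda^{2-j/J}\rceil,\quad S_j=\lceil SR^{j/J}\rceil,\quad M=3\sum_{j=1}^Jk_jS_j,\quad\varepsilon=\frac M{SR^2}\le\frac{12J}T=o(1).$$
Define $u_*$ by $u_*^{\beta+1}=\nu MS/\delta$.

Stage $s\in\mathbb Z$ consists of the blocks $b=(s,j)$, $1\le j\le J$. Block $b$ has $M$ rows and $S_j$ columns. For $s\ge0$, each of its cells will hold $R^s$ dictionary elements. For every $s$, define the row size, column size and *level* of the block by
$$N_b=S_jR^s,\qquad|U|=MR^s,\qquad\lambda_b=u_*^{-\beta}k_j\Lambda^{-s-2}.$$
Then $\lambda_{(s-1,j)}=k_j\lambda_{(s,J)}$, and every column of stage $s-1$ has size $\varepsilon N_{(s,J)}$.

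Order the blocks lexicographically and number all rows consecutively by $i\in\mathbb Z$. A row inherits $N_i$ and $\lambda_i$ from its block. The levels are nonincreasing. Put $\ell_i=\nu\lambda_iN_i$ and $\omega_i=\lambda_i\ell_i$. With $\bar u_i=u_*T^{s+j/J}$, we have
$$\lambda_i\sim\bar u_i^{-\beta},\qquad\ell_i\sim\delta\bar u_i/M,\qquad\omega_{i-1}\sim\omega_i,\qquad\sum_{l>i}\omega_l\sim\bar u_i^{-\gamma}/\gamma. \tag{7.5}$$

Split the rows of block $(s,J)$ into consecutive triples. Assign a column of stage $s-1$ to each triple, using each column of block $(s-1,j)$ exactly $k_j$ times. Write $U_i$ for the column assigned to the triple containing row $i$. On the three rows of a triple, let
$$\alpha_i=1,\ 1-\nu/2,\ 0,\qquad\quad\alpha_i'=1-\nu,\ 1-\nu/2,\ 0,$$
respectively. On all other rows let $\alpha_i=\alpha_i'=0$, and omit terms involving $U_i$.

#### The residuals

We construct vectors $h_i=\rho(u_i)+w_i$, with the $w_i$ orthogonal to the curve, such that
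$$\begin{aligned}\|h_{i-1}\|^2-\|h_i\|^2&=A_i:=\big[2-\nu+(\varepsilon/\nu)(\alpha_i^2-\alpha_{i-1}'^{\,2})\big]\omega_i,\\ \|h_{i-1}-h_i\|^2&=\big[\nu-(\varepsilon/\nu)(\alpha_i-\alpha_{i-1}')^2\big]\omega_i .\end{aligned} \tag{7.6}$$
Prescribe $\|w_i\|^2=\nu\omega_i/2$, and define $u_i$ by $\phi(0)u_i^{-\gamma}=\sum_{l>i}A_l-\nu\omega_i/2$. This gives the first equation. By (7.5) and the mean value theorem, $u_i\sim\bar u_i$ and $u_i-u_{i-1}\sim\ell_i$. Hence $\|\rho(u_i)-\rho(u_{i-1})\|^2=o(\omega_i)$ by (7.4).

The second equation now prescribes a value $\langle w_{i-1},w_i\rangle=o(\omega_i)$. Set $\langle w_i,w_l\rangle=0$ for $|i-l|\ge2$. The resulting matrix is diagonally dominant, so such vectors exist, and
$$\Big\|\sum_ia_iw_i\Big\|^2\ge\frac\nu4\sum_ia_i^2\omega_i. \tag{7.7}$$
Put $g_i^0=(h_{i-1}-h_i)/\ell_i$. By (7.4),
$$|\langle h_l,g_i^0\rangle|\le(1-4\eta+o(1))\lambda_l\qquad(i\ne l,\,l+1). \tag{7.8}$$

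We control inner products with the seminorm
$$[F]=\sup_l\frac{|\langle\rho(u_l),F\rangle|}{\lambda_l}+\sum_l\frac{|\langle w_l,F\rangle|}{\lambda_l}+\sup_uu^{\beta+1}|\langle\rho'(u),F\rangle| .$$
By (7.4) and compact support, $[g_i^0]=O(1)$ and $[h_i]=O(u_i)$.

Let $f_s=h_i$, where $i$ is the last row of stage $s-1$. If block $b=(s,j)$ has rows $i+1,\ldots,i+M$, put
$$W_b=\frac{h_i-h_{i+M}-1_{\{j=J\}}f_s}{\nu\lambda_b}.$$
Telescoping gives
$$\sum_{b\text{ in stage }s}\nu\lambda_bW_b=-f_{s+1}. \tag{7.9}$$
We also have
$$[W_b]=O(MN_b),\qquad|\langle W_b,F\rangle|\le C\Lambda[F]. \tag{7.10}$$
For the first bound, $(h_i-h_{i+M})/(\nu\lambda_b)=N_b\sum_{l\in b}g_l^0$. When $j=J$, also $[f_s]=O(u_*T^s)$, whereas $\nu\lambda_bMN_b\sim\delta u_*T^{s+1}$. The second bound holds because $W_b$ involves at most three vectors $h_l$, each with $\lambda_l\le\Lambda\lambda_b$.

By (7.10), $\|W_b/S_j\|^2=O(\Lambda|U|/S)=o(|U|)$. For each block take a new orthogonal space $\mathcal H_b$. In it choose vectors $Z_U$, indexed by the columns of $b$, that form a regular simplex centered at zero. Scale them so that the vectors
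$$U:=W_b/S_j+Z_U$$
satisfy $\|U\|^2=|U|$. We use the same letter for a column and its vector.

Let $\mathcal V_s$ be the closed span of the $h_l$ and the $\mathcal H_b$ of all stages up to $s$. By compact support, for large $T$,
$$h_l\perp\mathcal V_{s-1}\quad\text{if row $l$ lies in block $(s,J-1)$ or later.} \tag{7.11}$$
Define the intended residuals and row means by
$$r_i=h_i-\alpha_i\lambda_iU_i,\qquad r_i'=h_i-\alpha_i'\lambda_iU_i,\qquad\bar g_i=\frac{r_{i-1}'-r_i}{\ell_i}=g_i^0+\pi_i,$$
where $\pi_i=(\varepsilon/\nu)(\alpha_i-\alpha_{i-1}')U_i/|U_i|$.

By (7.6) and (7.11), $\|r_{i-1}'\|^2-\|r_i\|^2=(2-\nu)\omega_i$ and $\|r_{i-1}'-r_i\|^2=\nu\omega_i$. This gives the first two identities in
$$\langle r_{i-1}',\bar g_i\rangle=\lambda_i,\qquad\|\bar g_i\|^2=1/N_i,\qquad\sum_{i\in b}N_b\,\bar g_i=W_b. \tag{7.12}$$
The third is immediate for $j<J$. For $j=J$, the numbers $\alpha_i-\alpha'_{i-1}$ sum to $\nu$ over each triple. So $\sum_{i\in b}\ell_i\pi_i=\nu\lambda_b\sum_jk_jW_{(s-1,j)}=-f_s$ by (7.9), as required.

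#### The dictionary

Put $[F]'=[F]+\sup_b\sum_{U\text{ in }b}|\langle Z_U,F\rangle|$. By (7.10) and the simplex structure, $[U]'=O(|U|)$. Hence $[\pi_i]'=O(\varepsilon)$ and $[\bar g_i]'=O(1)$. For every block,
$$\sum_{i\in b}N_b|\langle\bar g_i,F\rangle|\le CJ\Lambda^3[F]'=o(S)\,[F]'. \tag{7.13}$$
Indeed, the curve part of $g_i^0$ contributes $O(MN_bu_i^{-\beta-1})[F]=O(\delta)[F]$, and its $w$-part contributes $O([F])$. For the remaining part, $N_b|\langle\pi_i,F\rangle|\le|\langle U_i,F\rangle|/\nu$. Each column occurs in at most $3\Lambda^2$ rows. By (7.10), the sum of $|\langle U,F\rangle|$ over the columns of each of the $J$ blocks of the preceding stage is at most $C\Lambda[F]'$.

Fix a block $b=(s,j)$ with $s\ge0$. The matrix $P_{il}=N_b\langle\bar g_i,\bar g_l\rangle$, $i,l\in b$, has unit diagonal and absolute row sums $o(S)$. Place $R^s$ positions in each cell, and define a matrix $G$ on these positions as follows:

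- The diagonal entries are one.
- Distinct positions sharing a row or a column have entry zero.
- All other pairs, in rows $i$ and $l$, have entry $P_{il}/((S_j-1)R^s)$.

Let $\Pi$ be the orthogonal projection that subtracts row means. It commutes with $G$, and $G(I-\Pi)$ has entries $\langle\bar g_i,\bar g_l\rangle$. On arrays with zero cell sums, $G$ is the identity. On arrays that are constant on cells and have zero row sums, it acts as $I-(P-I)/(S_j-1)$. Thus $G\Pi\succeq\Pi/2$ for large $T$.

Choose vectors $z_g$, one for each position, with Gram matrix $G\Pi$. Their row sums vanish. By symmetry and (7.12), their column sums form a centered regular simplex with squared radius $|U|-\|W_b/S_j\|^2$. We can therefore place the $z_g$ in $\mathcal H_b$ so that their column sums are the $Z_U$.

The dictionary element at a position in row $i$ is $g=\bar g_i+z_g$, and $\mathcal D_s$ is the set of elements of stage $s$. Each block has Gram matrix $G$. In particular, each row and each column is an orthonormal set, and their sums are $N_i\bar g_i$ and $U$. By (7.9), $f_1\in\mathrm{span}\,\mathcal D_0$.

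The inner product $\langle Z_U,z_g\rangle$ is $1+o(1)$ for the column containing $g$. It takes a common value on the other columns of the block, and it sums to zero over all of them. Hence $[g]'=O(1)$.

We also need that, for every column $U$ of a block $b=(s,j)$ with $s\ge0$,
$$\sum_{g'\in U}|\langle g',g\rangle|=o(1)\qquad\text{for all }g\notin U. \tag{7.14}$$
For $g$ in $b$, this follows from the definition of $G$. For $g$ outside both $b$ and $(s+1,J)$, we have $g\perp\mathcal H_b$, and (7.13) applies. For $g$ in row $i$ of block $(s+1,J)$, (7.11) gives $\langle g',g\rangle=\langle g',\pi_i\rangle$. Here $\pi_i$ is $O(\varepsilon)$ times an average of elements of stage $s$. For each of these elements the sum in (7.14) is at most one, so the claim follows.

#### The run

Let $l$ be the last row of stage $0$ or any later row. By (7.8), (7.11), (7.12) and (7.14), the scores at $r_l$ are as follows for large $T$.

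- Row $l$ has score $(1-\nu)\lambda_l$.
- If $\alpha_l\ne0$, the elements of $U_l$ have score $-\alpha_l\lambda_l$.
- Row $l+1$ has score $\lambda_{l+1}$ if $\alpha_l\ne1$, and $(1-\nu\varepsilon/2)\lambda_l$ if $\alpha_l=1$.
- All other absolute scores are at most $(1-3\eta)\lambda_l$.

If $\alpha_l\ne1$, then $r_l=r_l'$. If $\alpha_l=1$, the algorithm next selects each element of $U_l$ once. Indeed, selecting one reduces its absolute score to $(1-\nu)\lambda_l$ and leaves the rest of the column unchanged. Each selection raises the score of row $l+1$ by $\nu\varepsilon\lambda_l/(2|U_l|)$, so that row reaches $\lambda_l$ only when the column is complete. All other scores change by $o(\lambda_l)$ in total, by (7.14). The residual is then $r_l'$.

At $r_l'$, row $l+1$ has score $\lambda_{l+1}$, and all other absolute scores are at most $(1-2\eta)\lambda_{l+1}$.

Now start from $r_{l-1}'$, with row $l$ in stage $s\ge1$, and select each element of row $l$ once, in any order. This leads to $r_l$. We check that these selections are greedy.

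An element of block $(s+1,J)$, in row $i$, has score $\langle r,\pi_i\rangle$. This is $O(\varepsilon)$ times the largest absolute score in stage $s$. Any other element $g$ outside row $l$ has the same inner product with every element of row $l$, except that the inner product is zero for those in the column of $g$. The score of $g$ therefore moves from its value at $r_{l-1}'$ to its value at $r_l$ in equal increments, with a pause at each such exception. Its modulus starts at most at $(1-2\eta)\lambda_l$ and ends at most at $\lambda_l$. So it is at most $\lambda_l-2\eta\lambda_l/N_l$ until the last increment.

An element outside row $l$ can thus tie for the maximum in only one situation. The remaining elements of row $l$ must all lie in one column $U$, and the tying element must lie in row $l+1$ and in $U$, with $\alpha_l\ne1$. Selecting such elements early is harmless. They do not affect the other scores in $U$ or in row $l+1$, by orthogonality. All other scores are within $o(\lambda_l)$ of their values at $r_l$, by (7.14). Once row $l$ is complete, the run is simply part of the way through row $l+1$.

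Now fix $T$ large enough for all the preceding statements. From here on, constants may depend on $T$. We have described every run from $f_1$, and every nonzero gap in stage $s$ is at least $c\lambda_l/N_l\ge c(\Lambda R)^{-s}$. This proves (b).

#### The Gram matrix

The inner product of two distinct elements depends only on their cells, and each cell is orthonormal. Applying the Cauchy–Schwarz inequality to cell averages gives
$$|\langle g,g'\rangle|\le R^{-(s+s')/2}\qquad(g\in\mathcal D_s,\ g'\in\mathcal D_{s'},\ g\ne g').$$
An element of stage $s$ involves only spaces $\mathcal H_b$ of stages $s-1$ and $s$, and vectors $h_l$ from the last row of stage $s-2$ onwards. By (7.11), the inner product vanishes when $|s-s'|\ge3$. The number of cells per stage is fixed, so the absolute row sums are bounded. Part (c) also follows, with $\psi_s$ the mean of the first row of stage $s+1$.

It remains to prove the lower bound in (a). For a finitely supported array $a=(a_g)$, let $\vartheta_i$ be its mean on row $i$ divided by $\nu\lambda_i$. Put
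$$\Phi a=\sum_ga_gg=\sum_i\vartheta_i\ell_i\bar g_i+\sum_ga_gz_g .$$
The part of $a$ that is constant on rows has squared norm $\nu\sum_i\vartheta_i^2\omega_i$. Consider the nested spaces

- $\mathcal C_0$: all finitely supported arrays;
- $\mathcal C_1$: those with $\vartheta$ constant on each block;
- $\mathcal C_2$: those with $a$ constant on each block;
- $\mathcal C_3$: those in $\mathcal C_2$ with $\vartheta$ constant on each stage;
- $\mathcal C_4=\{0\}$.

We claim that
$$\mathrm{dist}(a,\mathcal C_{k+1})\le C\|\Phi a\|\qquad(a\in\mathcal C_k,\ 0\le k\le3). \tag{7.15}$$
Note that each stage has a fixed number of rows, with comparable values of $\omega_i$.

For $k=0$, the $\pi_i$ involve $w_l$ only when $l$ ends a block. Every other $w_l$ in a stage $s\ge0$ has coefficient $\vartheta_{l+1}-\vartheta_l$ in $\Phi a$. So (7.7) gives (7.15).

For $k=1$, (7.12) gives $\Phi a=\sum_b\vartheta_b\nu\lambda_bW_b+\sum_ga_gz_g$. The component in $\mathcal H_b$ is $\sum_{g\in b}a_gz_g$, and $G\Pi\succeq\Pi/2$ gives (7.15).

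For $k=2$, if $l$ ends block $(s,j)$ with $j<J$, then $w_l$ has coefficient $\vartheta_{(s,j+1)}-\vartheta_{(s,j)}$. For $k=3$, (7.9) gives $\Phi a=-\sum_s\vartheta_sf_{s+1}$. In both cases (7.15) again follows from (7.7).

The operator $\Phi$ is bounded on $\ell_2$, because the absolute row sums of the Gram matrix are bounded. Applying (7.15) four times therefore yields $\|a\|_2\le C\|\Phi a\|$. This proves (a). ∎

## References

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34**, 559-583.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* **98**, 324-339.

Champion, M., Cierco-Ayrolles, C., Gadat, S. and Vignes, M. (2014). Sparse regression and support recovery with $L_2$-Boosting algorithms. *J. Statist. Plann. Inference* **155**, 19-41.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* **5**, 173-187.

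Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* **29**, 1189-1232.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Konyagin, S. V. and Temlyakov, V. N. (1999). Rate of convergence of pure greedy algorithm. *East J. Approx.* **5**, 493-499.

Livshitz, E. D. (2009a). Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.* **73**, 1197-1215.

Livshitz, E. D. (2009b). On greedy algorithms for dictionary with bounded cumulative coherence. arXiv:0911.1500.

Livshitz, E. D. and Temlyakov, V. N. (2003). Two lower estimates in greedy approximation. *Constr. Approx.* **19**, 509-524.

Lutz, R. W. and Bühlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. *Statist. Sinica* **16**, 471-494.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Processing* **41**, 3397-3415.

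Nelson, J. L. and Temlyakov, V. N. (2013). Greedy expansions in Hilbert spaces. *Proc. Steklov Inst. Math.* **280**, 227-239.

Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. *Math. Notes* **76**, 582-586.

Vogt, M. (2018). On the differences between $L_2$-Boosting and the Lasso. arXiv:1812.05421.
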